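# A Mesh- and Regularization-Independence Result for Semismooth Newton Methods with Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence of the semismooth Newton method is estimated uniformly in both the mesh size $h$ and the Tikhonov parameter $\lambda$. We treat box constrained linear-quadratic elliptic control problems on convex polytopes in dimension $n=2,3$, with piecewise constant controls on quasi-uniform meshes. The desired state is arbitrary, but it is perturbed by white noise of level $\sigma\in(0,1]$. Neither strict complementarity nor a condition on the switching set is assumed. For given $h$ and $\lambda\in[h^{n/2},1]$, with probability at least $1-\eta$, the states of the unmodified method converge locally with a fixed q-order greater than one. The error constant and the inverse radius of convergence are polynomial in $1/(\sigma\eta)$ and independent of $h$, $\lambda$ and the desired state. For any given $\lambda\in[0,1]$, with the same probability, a start-up phase and $O(\log\log(1/h))$ Newton steps with decreasing parameter either solve the discrete problem exactly or reduce it to a quadratic program of bounded size. This size and the length of the start-up phase are again polynomial in $1/(\sigma\eta)$. Examples show that the first result fails without noise and also without a lower bound on $\lambda$.

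**Key words.** Semismooth Newton method, mesh independence, Tikhonov regularization, bang-bang control, smoothed analysis, regularization by noise.

**AMS subject classifications.** 49M15, 49M25, 65K15, 90C33, 60G15.

## 1. Introduction

We study Newton's method for the optimality system of the control problem

$$\min\ \tfrac12\|u-z\|_{L^2}^2+\tfrac\lambda2\|y\|_{L^2}^2\quad\text{subject to}\quad -\Delta u=y,\quad u\in H_0^1(\Omega),\quad \alpha\le y\le\beta, \tag{1.1}$$

where $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, and $\alpha<\beta$ are real numbers. Let $S:y\mapsto u$ be the solution operator and $w(y)=S^*(z-Sy)$ the adjoint state. For $\lambda>0$, problem (1.1) is equivalent to the nonsmooth equation

$$G(y):=\lambda y-P_{[\lambda\alpha,\lambda\beta]}(w(y))=0, \tag{1.2}$$

with $P$ the pointwise projection. The semismooth Newton method for (1.2), also known as the primal-dual active set method, converges locally superlinearly [11, 21].

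For smooth equations, the mesh independence of Newton's method is the subject of [1]. Hintermüller and Ulbrich [14] obtained a counterpart for (1.2), also with semilinear state equations: under strict complementarity, every prescribed q-linear rate is attained on a ball whose radius is the same for all fine meshes. In [13] this is carried over to Lavrentiev-regularized state constraints. Orders of convergence are obtained in [22, Ch. 6] and [15] under conditions on the measure of the set on which complementarity is almost degenerate. A globalization is analyzed in [23], and problem classes in which mesh independence is lost are investigated in [18].

These results concern a fixed $\lambda>0$. In [14] the bound for the inverse Newton operators alone is at least $1/\lambda$, and the radius also depends on the unknown solution. In applications, however, $\lambda$ is small and is often reduced together with $h$. Mesh independence for fixed $\lambda$ then gives no information.

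The limit $\lambda\to0$ is usually studied under a structural assumption on the optimal adjoint, such as $|\{|\bar w|\le\varepsilon\}|\le C\varepsilon$; see [6, 25]. The closest result on Newton's method that we know is [24]. It proves local superlinear convergence for the undiscretized problem with $\lambda=0$, assuming in particular that $\bar w\in C^1(\bar\Omega)$ and $\nabla\bar w\ne0$ on $\{\bar w=0\}$. Some hypothesis is unavoidable, because even for $z=0$ the radius of contraction can be $O(\lambda)$ (Example 6.1).

Our aim is to show that noise in the data can replace all hypotheses on the solution. We take $z=u_d+\sigma\xi$, with $u_d$ arbitrary and $\xi$ white noise. This is the usual observation model for inverse source problems. On a mesh it is also the perturbation model of smoothed analysis [20]. For given $h$ and $\lambda$, each of the following holds with probability at least $1-\eta$.

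* If $h^{n/2}\le\lambda\le1$, the states of the unmodified method converge locally with a q-order greater than one. Radius, order and constant are independent of $h$, $\lambda$ and $u_d$ (Theorem 3.5).
* If $0\le\lambda\le1$, a bounded number of gradient steps and $O(\log\log(1/h))$ Newton steps with decreasing parameter give the exact discrete solution. For $\lambda\lesssim h^n$, one quadratic program of bounded size has to be solved in addition (Theorem 4.2).

All bounds are polynomial in $1/(\sigma\eta)$. The exponents are not optimized, the state equation is linear, and linear systems are solved exactly.

The generalized derivative involves the factor $\lambda^{-1}$ on the inactive set $\{\lambda\alpha<w<\lambda\beta\}$. This factor approximates an occupation density of $w$ in the sense of [9]. We show that the noise makes it essentially Hölder continuous, simultaneously along all perturbations of $w$ that the iteration can produce.

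The underlying idea is regularization by noise, known from differential equations [3, 5]. We use a martingale over scales, related to [5, 16], and a finite range decomposition of the noise in the spirit of [2]. The splitting of the Newton remainder follows [14], and the use of random margins for finite termination follows [19]. Continuation in the parameter [12] and the elimination of variables by error bounds [8] are established techniques.

Section 2 describes the discrete problem and the algorithm. Section 3 contains the uniform estimate for one Newton step and the independence result. Section 4 deals with small and vanishing $\lambda$. The abstract assumptions are verified for finite elements in section 5, and section 6 gives two counterexamples. Two probabilistic lemmas are proved in the appendix.

## 2. Discretization

Let $\Omega$ be bounded, let $h\in(0,1]$, and let $\mathcal T_h$ be a finite partition of $\Omega$ into cells. The control space $Y_h$ consists of the cellwise constant functions, and the state space $U_h\subset L^2(\Omega)$ is finite dimensional. Both carry the $L^2$ inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$.

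From now on $S:Y_h\to U_h$ is the discrete, linear solution operator. Its kernel $s(x)=S\mathbf 1_T/|T|\in U_h$, $x\in T$, satisfies

$$Sy=\int_\Omega s(x)y(x)\,dx,\qquad (S^*v)(x)=(s(x),v).$$

Let $u_d\in U_h$ and $\sigma\in(0,1]$, and let $\xi$ be a standard Gaussian vector in $U_h$. A desired state in $L^2(\Omega)$ may be replaced by its projection onto $U_h$. With $z=u_d+\sigma\xi$ we consider

$$\min\ J_\lambda(y)=\tfrac12\|Sy-z\|^2+\tfrac\lambda2\|y\|^2\quad\text{subject to}\quad y\in Y_h,\ \ \alpha\le y\le\beta. \tag{2.1}$$

A solution is denoted by $\bar y_\lambda$. It is unique for $\lambda>0$. The state $S\bar y_\lambda$ and the adjoint $\bar w_\lambda=w(\bar y_\lambda)$ are unique for all $\lambda\ge0$.

**Remark 2.1.** Although $\mathbb E\|\xi\|^2=\dim U_h$, the effect of the noise on the optimal state is uniformly small. Let $y^\circ$ solve (2.1) with $z=u_d$. Adding the two variational inequalities gives $\|S(\bar y_\lambda-y^\circ)\|^2\le\sigma(S^*\xi,\bar y_\lambda-y^\circ)$. Hence

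$$\mathbb E\|S(\bar y_\lambda-y^\circ)\|^2\le\sigma(\beta-\alpha)\int_\Omega\|s(x)\|\,dx .$$

For $\lambda>0$ put $I_\lambda=[\lambda\alpha,\lambda\beta]$ and $\varphi(\zeta)=P_{[\alpha,\beta]}(\zeta/\lambda)$. Then (2.1) is equivalent to (1.2), that is, to $y=\varphi(w(y))$. We call $D\in Y_h$ *admissible for* $w\in Y_h$ if

$$\mathbf 1_{\operatorname{int}I_\lambda}(w)\le D\le \mathbf 1_{I_\lambda}(w).$$

The following method is [14, Algorithm 2.1].

**Algorithm 2.2.**

0. Choose $y^0\in Y_h$.

For $k=0,1,2,\dots$:

1. Stop if $G(y^k)=0$.
2. Choose $D$ admissible for $w(y^k)$.
3. Solve $(\lambda I+DS^*S)(y^{k+1}-y^k)=-G(y^k)$.

We associate with $y$ and $D$ the positive semidefinite operator

$$H(y)=\lambda^{-1}SDS^*,\qquad (H(y)v,v)=\frac1\lambda\int_\Omega D(x)\,(s(x),v)^2\,dx .$$

Step 3 reduces to a system with the operator $I+H(y^k)$ on $U_h$ and is therefore uniquely solvable. The successor $y^+$ of $y$ satisfies

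$$y^+=\varphi(w(y))+\lambda^{-1}D\,\big(w(y^+)-w(y)\big). \tag{2.2}$$

The dependence on $D$ is suppressed. All estimates in sections 3 and 4 hold for every admissible choice.

## 3. Mesh- and Regularization-Independence

We first estimate a single Newton step. To accommodate Dirichlet conditions we use the weighted measure and seminorm

$$d\mu=\|s(x)\|^{1/2}\,dx,\qquad \|y\|_\mu=\int_\Omega|y|\,d\mu .$$

The following assumption concerns only the mesh and the operator.

**Assumption 3.1.** There is a constant $L\ge2$ with the following properties.

1. $|T|\ge h^n/L$ for all $T\in\mathcal T_h$.
2. $\|s(x)\|\le L$ on $\Omega$. For $\varepsilon\in(0,1]$, the set $s(\Omega)$ can be covered by $(L/\varepsilon)^L$ balls of radius $\varepsilon$.
3. For all $k\ge0$ with $\rho_k:=2^kh\le1$ there are finitely many vectors $v_{kj}\in U_h$ and a measurable set $E_k\subset\Omega$ such that
$$\sum_j(v_{kj},v)^2\le\|v\|^2\quad\forall v\in U_h,\qquad \operatorname{diam}\operatorname{supp}S^*v_{kj}\le L\rho_k, \tag{3.1}$$
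$$\sum_j(S^*v_{kj})(x)^2\ge(\rho_k/L)^2\quad\forall x\notin E_k, \tag{3.2}$$
$$E_0\subset E_1\subset\cdots,\qquad\mu(E_0)=0,\qquad\mu(E_k)\le L\rho_k^{5/4}. \tag{3.3}$$
4. A function $\bar s\in Y_h$ is available with $\bar s\ge\|s\|$, $\{\bar s=0\}=\{s=0\}$ and $\int_{\{s\ne0\}}\bar s/\|s\|\,dx\le L$.

Item 3 says that the data can move the adjoint locally at every scale. Item 4 is used only in section 4.

Throughout, $c$ and $C$ denote positive constants that depend only on $L,n,|\Omega|,\alpha,\beta$. The same holds for all exponents. We set

$$t=t(\lambda)=\min\{\lambda^{-1},\lambda h^{-n}\},\qquad r=\lambda t=\min\{1,\lambda^2h^{-n}\}.$$

**Theorem 3.2.** *Under Assumption 3.1 there are $a\in(0,\frac12)$ and $q\ge1$ with the following property. Let $\eta\in(0,1]$, $\Lambda=(2/(\sigma\eta))^q$ and*

$$\min\{h^{n/2},\Lambda h^n\}\le\lambda\le1 .$$

*Then the following holds with probability at least $1-\eta$. For all $y\in Y_h$ with $\|y-\bar y_\lambda\|_\mu\le r$, the errors $e=\|S(y-\bar y_\lambda)\|$ and $e^+=\|S(y^+-\bar y_\lambda)\|$ satisfy*

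$$e^+\le\Lambda\min\big\{(e+1/t)^a,\ (e/\lambda)^{1/2}\big\}\,e, \tag{3.4}$$

$$\|y^+-\bar y_\lambda\|_{L^1}+\|y^+-\bar y_\lambda\|_\mu\le\Lambda e,\qquad\|H(y)\|\le\Lambda, \tag{3.5}$$

$$y^+=\bar y_\lambda\quad\text{if }e\le h^{2n}/\Lambda. \tag{3.6}$$

*Moreover, for all $\lambda'\in[0,\lambda]$ and all solutions $\bar y_{\lambda'}$,*

$$\|S(\bar y_{\lambda'}-\bar y_\lambda)\|+\|\bar y_{\lambda'}-\bar y_\lambda\|_\mu\le\Lambda\lambda. \tag{3.7}$$

### 3.1. Proof of Theorem 3.2

We first estimate the inactive sets of a Gaussian field. We then transfer the estimates to the optimal adjoint, which is not Gaussian, and finally bound the Newton remainder.

Put $\hat s=s/\|s\|^{1/2}$, with $\hat s=0$ where $s=0$. The perturbations of the adjoint and the test functions range over

$$\Psi_r=\{S^*Sy:\|y\|_\mu\le r\},\qquad \mathcal G=\{g_v:\|v\|\le1\},\quad g_v=1+L^{-2}\|s\|^{1/2}(\hat s,v)^2 .$$

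Note that $1\in\mathcal G$, that $1\le g_v\le2$, and that

$$(g_v-1)\,d\mu=L^{-2}(s,v)^2\,dx. \tag{3.8}$$

By Lemma A.1 there is $\kappa\in(\frac12,1)$ such that the covering numbers in $L^\infty(\Omega)$ satisfy

$$\log N_\infty(\Psi_r,r\varepsilon)\le C\varepsilon^{-\kappa},\qquad\log N_\infty(\mathcal G,\varepsilon)\le C\varepsilon^{-2},\qquad0<\varepsilon\le1. \tag{3.9}$$

We fix $\nu=(1-\kappa)/24$ and $a=\nu/2$. Given $W\in Y_h$, define

$$V(\psi,g)=\frac1{|I_\lambda|}\int_\Omega gD\,d\mu,\qquad D\text{ admissible for }W+\psi .$$

**Proposition 3.3.** *There is a constant $c_1>0$ such that the following holds with $\rho_\sigma=(c_1\sigma)^{1/\nu}$. Let $v_0\in U_h$, $W=S^*(v_0+\sigma\xi)$, $0<\bar\rho\le\rho_\sigma$ and $t\ge\bar\rho^{-2}$.*

a) *With probability at least $1-\exp(-\bar\rho^{-1/2})$, all $\psi,\psi'\in\Psi_r$ and $g\in\mathcal G$ satisfy*

$$V(\psi,g)\le C\bar\rho^{-2},\qquad|V(\psi,g)-V(\psi',g)|\le C\bar\rho^{-3}\big(\|\psi-\psi'\|_\infty+1/t\big)^a. \tag{3.10}$$

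b) *We have $\ \mathbb E\exp\big(2\lambda^{-1}\int_{\{W\in I_\lambda\}}\|s\|^2dx\big)\le\exp(C\rho_\sigma^{-2})$.*

*Proof.* We decrease $c_1$ finitely many times, so that $\rho_\sigma$ and $1/t$ are as small as needed. The other constants in this proof do not depend on $c_1$. On $[0,\infty)$ we use the metric

$$d(X,X')=|\log(1+X)-\log(1+X')|\le|X-X'| .$$

*1. Splitting of the noise.* Let $\varpi_k^2=(1-2^{-2\nu})\rho_k^{2\nu}$ for $\rho_k\le1$, so that $\sum_k\varpi_k^2\le1$. By (3.1), the operator $I-\sum_{k,j}\varpi_k^2\,v_{kj}\otimes v_{kj}$ is positive semidefinite. We may therefore assume that

$$\xi=\xi'+\sum_{k,j}\varpi_k\,\xi_{kj}v_{kj},$$

where $\xi'$ is Gaussian, the $\xi_{kj}$ are standard normal, and all are independent. Set

$$Z_k=\sigma\sum_{i\le k}\sum_j\varpi_i\,\xi_{ij}S^*v_{ij},\qquad W_k=W-Z_k,\qquad\tau_k(x)^2=\operatorname{Var}Z_k(x).$$

The field $W_k$ is independent of $Z_0,\dots,Z_k$. We use only levels with $\rho_k\le\rho_\sigma$. For these, (3.2) and the choice of $c_1$ give $\tau_k\ge\rho_k^{1+2\nu}$ outside $E_k$.

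Let $p_\tau$ be the density of $\mathcal N(0,\tau^2)$, and define

$$X_k(\psi,g)=\int_{\Omega\setminus E_k}g\,p_{\tau_k(x)}(W_k+\psi)\,d\mu\ \le\ C\rho_k^{-1-2\nu}. \tag{3.11}$$

For $\tau\ge\rho_k^{1+2\nu}$ we have $|p_\tau'|\le\rho_k^{-1-3\nu}(1+p_\tau)$. Indeed, for $|\zeta|\le\rho_k^{-\nu}\tau$ this follows from $|p'_\tau(\zeta)|=|\zeta|\tau^{-2}p_\tau(\zeta)$. For larger $|\zeta|$ we have $|p_\tau'(\zeta)|\le\rho_k^{-\nu}\tau^{-2}\exp(-\rho_k^{-2\nu}/2)\le1$.

Differentiating $\log(1+X_k)$ along segments and using $g,g'\ge1$, we obtain for all $\psi,\psi'\in Y_h$ and $g,g'\in\mathcal G$

$$d\big(X_k(\psi,g),X_k(\psi',g')\big)\le C\rho_k^{-1-3\nu}\|\psi-\psi'\|_\infty+\|g-g'\|_\infty. \tag{3.12}$$

*2. Passage from level $k$ to level $k+1$.* Let $X_k'$ be the integral (3.11) taken over $\Omega\setminus E_{k+1}$. By (3.3) and the convolution formula for Gaussian densities,

$$0\le X_k-X_k'\le C\rho_k^{1/4-2\nu}\le C\rho_k^\nu,\qquad\mathbb E[X_k'\mid W_{k+1}]=X_{k+1}. \tag{3.13}$$

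Conditionally on $W_{k+1}$, Lemma A.2 applies to $X_k'$ with the field $Z_{k+1}-Z_k$ and with $b=b_k\le C\rho_k^{1-2\nu}$. We use it with $\theta=\rho_k^\nu$ for all pairs from a $\rho_k^{1+4\nu}$-net of $\Psi_1$ and a $\rho_k^\nu$-net of $\mathcal G$.

Since $\kappa(1+4\nu)\le1-20\nu$, (3.9) shows that the probability of failure for some pair is at most

$$2\exp\big(C\rho_k^{-1+20\nu}-c\rho_k^{-1+4\nu}\big)\le\exp(-\rho_k^{-2/3}).$$

Outside this event, (3.12) and (3.13) give

$$d\big(X_k(\psi,g),X_{k+1}(\psi,g)\big)\le C\rho_k^\nu\qquad\forall\psi\in\Psi_1,\ g\in\mathcal G. \tag{3.14}$$

*3. Passage from $V$ to the first level.* Let $k_0\ge0$ be minimal with $\rho_{k_0}^{1+4\nu}\ge\lambda$. If $k_0=0$, then $\rho_{k_0}=h\le t^{-2/3}$, because $t^2\le h^{-n}$. If $k_0>0$, then $\rho_{k_0}\le2\lambda^{1-4\nu}$. With $\theta=t^{-\nu}$, and recalling $\mu(E_0)=0$, we obtain in both cases

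$$\rho_{k_0}\le t^{-1/2}\le\bar\rho,\qquad\rho_{k_0}^n/\lambda\le Ct^{-1+8\nu},\qquad\mu(E_{k_0})/\lambda\le C\theta. \tag{3.15}$$

Let $I^\pm$ be the intervals concentric with $I_\lambda$ of length $(1\pm\theta)|I_\lambda|$, and put

$$V^\pm(\psi,g)=\frac1{|I^\pm|}\int_{\Omega\setminus E_{k_0}}g\,\mathbf 1_{I^\pm}(W+\psi)\,d\mu .$$

Suppose that $\|\psi-\tilde\psi\|_\infty\le\theta|I_\lambda|/4$ and $\|g-\tilde g\|_\infty\le\theta$. Every $D$ admissible for $W+\psi$ then lies between $\mathbf 1_{I^-}(W+\tilde\psi)$ and $\mathbf 1_{I^+}(W+\tilde\psi)$. With (3.15) this gives

$$e^{-C\theta}\big(1+V^-(\tilde\psi,\tilde g)\big)\le1+V(\psi,g)\le e^{C\theta}\big(1+V^+(\tilde\psi,\tilde g)\big). \tag{3.16}$$

Furthermore,

$$\mathbb E[V^\pm(\tilde\psi,\tilde g)\mid W_{k_0}]=\frac1{|I^\pm|}\int_{I^\pm}X_{k_0}(\tilde\psi-\zeta,\tilde g)\,d\zeta .$$

Here $\|\tilde\psi-\zeta-\psi\|_\infty\le C\lambda\le C\rho_{k_0}^{1+4\nu}$. Hence (3.12) yields

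$$d\big(\mathbb E[V^\pm(\tilde\psi,\tilde g)\mid W_{k_0}],\,X_{k_0}(\psi,g)\big)\le C\rho_{k_0}^\nu+\theta. \tag{3.17}$$

Conditionally on $W_{k_0}$, Lemma A.2 applies to $V^\pm$ with the field $Z_{k_0}$ and with $b\le Ct^{-1+8\nu}$. Since $r=\lambda t$, (3.9) shows that $\exp(Ct^{1-23\nu})$ pairs $(\tilde\psi,\tilde g)$ suffice to approximate all of $\Psi_r\times\mathcal G$. Thus, outside an event of probability at most

$$4\exp\big(Ct^{1-23\nu}-ct^{1-10\nu}\big)\le\exp(-1/\bar\rho),$$

the estimates (3.16) and (3.17) imply

$$d\big(V(\psi,g),X_{k_0}(\psi,g)\big)\le C(t^{-\nu}+\rho_{k_0}^\nu)\qquad\forall\psi\in\Psi_r,\ g\in\mathcal G. \tag{3.18}$$

*4. Proof of* a). The exceptional probabilities in step 3 and in step 2, for $\rho_{k+1}\le\bar\rho$, add up to at most $\exp(-\bar\rho^{-1/2})$. Since $\Psi_r\subset\Psi_1$, summation of (3.14) and (3.18) gives

$$d\big(V(\psi,g),X_k(\psi,g)\big)\le C(t^{-\nu}+\rho_k^\nu)\qquad\text{for }\rho_{k_0}\le\rho_k\le\bar\rho. \tag{3.19}$$

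Taking the largest such $k$ and using (3.11), we obtain the first bound in (3.10).

Now let $\varepsilon=\|\psi-\psi'\|_\infty+1/t$. If $\varepsilon^{1/2}>\bar\rho$, the second bound follows from the first. Otherwise let $k$ be maximal with $\rho_k\le\varepsilon^{1/2}$. Then $k\ge k_0$ by (3.15), and (3.12), (3.19) give

$$d\big(V(\psi,g),V(\psi',g)\big)\le C\big(\varepsilon^{\nu/2}+\varepsilon^{(1-3\nu)/2}\big)\le C\varepsilon^a.$$

It remains to use $|X-X'|\le(1+\max\{X,X'\})\,d(X,X')$.

*5. Proof of* b). All functionals are now evaluated at $(\psi,g)=(0,1)$. By (3.16), the exponent in b) is at most $C(1+V^+)$. By (A.1) and (3.17), the expectation in b) is therefore at most $C\,\mathbb E\exp(\omega X_{k_0})$ for a constant $\omega$.

Define $\omega_{k_0}=\omega$ and $\omega_{k+1}=\omega_k+b_k\omega_k^2$. For small $c_1$ we have $\sum_{\rho_k\le\rho_\sigma}b_k\le1/(4\omega)$. By induction, $\omega_k\le2\omega$ and $b_k\omega_k\le1$. Now (3.13) and (A.1) give

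$$\mathbb E\exp(\omega_kX_k)\le\exp(C\rho_k^\nu)\,\mathbb E\exp(\omega_{k+1}X_{k+1}).$$

We iterate up to the largest $k$ with $\rho_k\le\rho_\sigma$ and apply (3.11). □

To pass to the optimal adjoint we use the gradient of the dual objective, as in [15, 23]:

$$\Phi(v)=v+S\varphi(S^*v),\qquad v\in U_h .$$

This map is continuous and piecewise affine, and $(\Phi(v)-\Phi(v'),v-v')\ge\|v-v'\|^2$. It is thus a bi-Lipschitz bijection. Outside finitely many hyperplanes,

$$\Phi'(v)=I+H_v,\qquad H_v=\frac1\lambda\int_{\{S^*v\in I_\lambda\}}s\otimes s\,dx .$$

The residual $\bar v=z-S\bar y_\lambda$ satisfies $\Phi(\bar v)=z$ and $\bar w_\lambda=S^*\bar v$.

**Lemma 3.4.** *Let $v_0=\Phi^{-1}(u_d)$ and $\tilde v=v_0+\sigma\xi$.*

a) *For every Lebesgue measurable $A\subset U_h$,*

$$\mathbb P(\bar v\in A)^2\le\mathbb P(\tilde v\in A)\ \mathbb E\exp(2\operatorname{tr}H_{\tilde v}).$$

b) *If $s(x)\ne0$, $\zeta_0\in\mathbb R$ and $\varepsilon,M>0$, then*

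$$\mathbb P\big(|\bar w_\lambda(x)-\zeta_0|\le\varepsilon\|s(x)\|,\ \ \|H_{\bar v}\|\le M\big)\le(1+M)\varepsilon/\sigma .$$

*Proof.* a) The density of $\bar v$ is

$$\det(I+H_v)\,(2\pi\sigma^2)^{-\dim U_h/2}\exp\Big(-\frac{\|\Phi(v)-\Phi(v_0)\|^2}{2\sigma^2}\Big).$$

Since $\|\Phi(v)-\Phi(v_0)\|\ge\|v-v_0\|$, this is at most $\exp(\operatorname{tr}H_v)$ times the density of $\tilde v$. The Cauchy–Schwarz inequality gives the claim.

b) Put $f=s(x)/\|s(x)\|$, write $z=z^\perp+\zeta f$ with $z^\perp\perp f$, and condition on $z^\perp$. The function

$$F(\zeta)=(f,\Phi^{-1}(z^\perp+\zeta f))=\bar w_\lambda(x)/\|s(x)\|$$

is Lipschitz and nondecreasing. For almost every $z^\perp$ we have $F'=(f,(I+H_{\bar v})^{-1}f)$ almost everywhere. On the event in question, $F'\ge1/(1+M)$ and $F$ lies in an interval of length $2\varepsilon$. The corresponding $\zeta$ therefore form a set of measure at most $2(1+M)\varepsilon$. The density of $\zeta$ is at most $1/(\sigma\sqrt{2\pi})$. □

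We now complete the proof of Theorem 3.2. Write $\bar y=\bar y_\lambda$, $\bar w=\bar w_\lambda$ and $\mathcal U=\{y:\|y-\bar y\|_\mu\le r\}$. Choose

$$\bar\rho=c\,\eta^2\rho_\sigma^4,\qquad M=C\bar\rho^{-3},\qquad M_1=CM/(\sigma\eta),$$

with $c$ small and the constants $C$ large. The numbers $1/\bar\rho$, $M$ and $M_1$ are polynomial in $1/(\sigma\eta)$. We take $q$ so large that $\Lambda$ exceeds the finitely many polynomial expressions in them that occur below.

*1. Estimates for the derivative.* We claim that, on an event $\mathcal E$ of probability at least $1-\eta/4$, all $y,y'\in\mathcal U$ satisfy

$$\mu\{w(y)\in I_\lambda\}\le M\lambda,\qquad\|H(y)\|\le M,\qquad\|H(y)-H(y')\|\le M\big(\|S(y-y')\|+1/t\big)^a. \tag{3.20}$$

If $t<\bar\rho^{-2}\le\Lambda$, the hypothesis on $\lambda$ forces $t=1/\lambda$. Then (3.20) always holds, since $\mu(\Omega)\le C$ and $\|H(y)\|\le C/\lambda\le C\bar\rho^{-2}$.

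Let $t\ge\bar\rho^{-2}$, and let $A$ be the set of $v$ for which (3.10) fails with $W=S^*v$. As a projection of a Borel set, $A$ is Lebesgue measurable. Proposition 3.3 and Lemma 3.4 a) give

$$\mathbb P(\bar v\in A)^2\le\exp\big(C\rho_\sigma^{-2}-\bar\rho^{-1/2}\big)\le(\eta/4)^2.$$

For $y\in\mathcal U$ we have $w(y)=\bar w+\psi$ with $\psi=-S^*S(y-\bar y)\in\Psi_r$. Taking $W=\bar w$, we obtain from (3.8)

$$(H(y)v,v)=L^2(\beta-\alpha)\big(V(\psi,g_v)-V(\psi,1)\big),\qquad\|v\|\le1 .$$

Thus (3.10) implies (3.20).

*2. Estimates for the margins.* Let

$$m(x)=\operatorname{dist}\big(\bar w(x),\{\lambda\alpha,\lambda\beta\}\big)/\|s(x)\|,$$

with $m=\infty$ where $s=0$. By Lemma 3.4 b), $\mathbb P(\mathcal E\cap\{m(x)\le\varepsilon\})\le4M\varepsilon/\sigma$. Summation over $\varepsilon=2^{-i}\lambda$ gives

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\int_{\{m\le\lambda\}}(\lambda/m)^{1/2}dx\Big]\le CM\lambda/\sigma .$$

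By Markov's inequality, after removing from $\mathcal E$ an event of probability at most $\eta/4$,

$$|\{m\le\varepsilon\}|\le M_1(\lambda\varepsilon)^{1/2}\qquad\forall\,\varepsilon\in[0,\lambda]. \tag{3.21}$$

Next, (3.1) and (3.2) imply

$$\|s(x)\|\ge\rho_k/L\qquad\text{for }x\notin E_k. \tag{3.22}$$

With (3.3) this yields $\int\|s\|^{-1}d\mu\le C+C\sum_k\rho_k^{1/4}\le C$. Lemma 3.4 b) then gives $\mathbb E[\mathbf 1_{\mathcal E}\,\mu\{|\bar w|\le\ell\}]\le CM\ell/\sigma$. Hence, for each fixed $\ell>0$,

$$\mu\{|\bar w|\le\ell\}\le M_1\ell \tag{3.23}$$

holds on $\mathcal E$ up to an event of probability at most $\eta/4$. We use (3.23) for two deterministic values of $\ell$. The total exceptional probability is then at most $\eta$.

*3. Estimates for the remainder.* Let $y\in\mathcal U$ and $w=w(y)$. For $\vartheta\in[0,1]$ put $y_\vartheta=\bar y+\vartheta(y-\bar y)$ and $D_\vartheta=\mathbf 1_{\operatorname{int}I_\lambda}(w(y_\vartheta))$. The remainder is

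$$R=\varphi(w)-\varphi(\bar w)-\lambda^{-1}D(w-\bar w)=\frac{w-\bar w}{\lambda}\int_0^1(D_\vartheta-D)\,d\vartheta .$$

By (2.2),

$$y^+-\bar y=R-\lambda^{-1}DS^*S(y^+-\bar y), \tag{3.24}$$

and consequently

$$(I+H(y))\,S(y^+-\bar y)=SR=\int_0^1\big(H(y)-H(y_\vartheta)\big)S(y-\bar y)\,d\vartheta .$$

In particular, $e^+\le\|SR\|$. From (3.20) we get $e^+\le M(e+1/t)^ae$ and $e^+\le2Me$. This proves (3.4) for $e>\lambda$.

Since $|S^*v|\le L^{1/2}\|s\|^{1/2}\|v\|$, (3.24) and the first bound in (3.20) give

$$\|y^+-\bar y\|_{L^1}\le L^{1/2}M(2e+e^+).$$

This proves (3.5).

Now let $e\le\lambda$. Because $|w-\bar w|\le\|s\|e$, the function $R$ vanishes on $\{m>e\}$, and $|R|\le Le/\lambda$ everywhere. Thus (3.21) gives

$$e^+\le L^2(e/\lambda)\,|\{m\le e\}|\le L^2M_1(e/\lambda)^{1/2}e,$$

which completes the proof of (3.4).

If $e\le h^{2n}/\Lambda$, then $e\le\lambda$ and $|\{m\le e\}|\le M_1\Lambda^{-1/2}h^n<h^n/L$. This set is a union of cells, so it is empty. Hence $R=0$ and $e^+=0$, and (3.24) gives (3.6).

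*4. Dependence on the parameter.* Let $y'=\bar y_{\lambda'}$, $w'=w(y')$, $e'=\|S(y'-\bar y)\|$ and $\ell_1=\lambda\max\{|\alpha|,|\beta|\}$. Pointwise, $y'$ minimizes $\frac12\lambda'\zeta^2-w'\zeta$ over $\zeta\in[\alpha,\beta]$. Let $\tilde y\in Y_h$ minimize the same expression with $\bar w$ in place of $w'$.

Then $(w'-\bar w,y'-\tilde y)\ge0$, and $\tilde y=\bar y$ on $\{|\bar w|>\ell_1\}$. Therefore

$$e'^2=-(w'-\bar w,y'-\bar y)\le-(w'-\bar w,\tilde y-\bar y)\le Ce'\,\mu\{|\bar w|\le\ell_1\}.$$

By (3.23), $e'\le C_2M_1\lambda$ with a constant $C_2$. Put $\ell_2=\ell_1+LC_2M_1\lambda$. On $\{|\bar w|>\ell_2\}$, the function $w'$ has the sign of $\bar w$ and $|w'|>\ell_1$, so $y'=\bar y$ there. A second application of (3.23) gives $\|y'-\bar y\|_\mu\le(\beta-\alpha)M_1\ell_2$. This proves (3.7). □

We can now state the independence result for the unmodified method.

**Theorem 3.5.** *Let Assumption 3.1 hold, let $h^{n/2}\le\lambda\le1$, and let $a,\eta,\Lambda$ be as in Theorem 3.2. Put $\delta=L^{-1}(4\Lambda)^{-2/a}$. With probability at least $1-\eta$, every run of Algorithm 2.2 with $\|y^0-\bar y_\lambda\|_{L^1}\le\delta$ has the following properties, where $e_k=\|S(y^k-\bar y_\lambda)\|$.*

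a) *$e_{k+1}\le2\Lambda e_k^{1+a/2}\le e_k/2$ and $\|y^{k+1}-\bar y_\lambda\|_{L^1}\le\Lambda e_k\le2^{-(1+a/2)^k}$.*

b) *The run stops at $\bar y_\lambda$ after at most $C\log\log(4/h)$ steps.*

c) *All operators $I+H(y^k)$ have condition number at most $1+\Lambda$.*

*The numbers $a,\Lambda,\delta,C$ do not depend on $h$, $\lambda$ or $u_d$.*

*Proof.* Here $t=1/\lambda$ and $r=1$. Let $e\le1$. If $e\ge\lambda^2$, then $(e+\lambda)^a\le2e^{a/2}$. Otherwise $(e/\lambda)^{1/2}\le e^{1/4}\le e^{a/2}$. So (3.4) gives $e^+\le2\Lambda e^{1+a/2}$.

The starting point satisfies $\|y^0-\bar y_\lambda\|_\mu\le1$ and $e_0\le(4\Lambda)^{-2/a}$. By (3.5), both properties pass to all iterates, and $e_{k+1}\le e_k/2$.

The numbers $x_k=(2\Lambda)^{2/a}e_k$ satisfy $x_k\ge\Lambda e_k$, $x_0\le\frac12$ and $x_{k+1}\le x_k^{1+a/2}$. This proves a). Assertions b) and c) follow from (3.6) and (3.5). □

## 4. Small and Vanishing Regularization

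For $\lambda<h^{n/2}$, the radius $r=\lambda t$ in Theorem 3.2 shrinks. As long as $\lambda\gg h^n$, however, it remains much larger than $\lambda$. By (3.7) this permits a superlinear reduction of the parameter.

Let $\gamma=a/16$ and $\Gamma=(2/(\sigma\eta))^{q'}$, with $q'$ specified below. We assume $\Gamma^2h^n\le1$. Otherwise (2.1) has at most $C\Gamma^2$ unknowns and is already of bounded size.

**Algorithm 4.1.**

0. Given $\lambda\in[0,1]$, set $\lambda_*=\max\{\lambda,\Gamma h^n\}$ and $\lambda_0=\max\{\lambda,1/\Gamma\}$. Compute $y^0$ with $\|y^0-\bar y_{\lambda_0}\|_{L^1}\le\Gamma^{-2}$.

For $k=0,1,2,\dots$:

1. Set $\lambda_{k+1}=\max\{\lambda_*,\ \lambda_k\,t(\lambda_k)^{-\gamma}\}$.
2. Obtain $y^{k+1}$ from $y^k$ by one Newton step (2.2) with parameter $\lambda_{k+1}$.

The projected gradient method with step size $(1+L^2|\Omega|)^{-1}$ contracts with factor $1-c\lambda_0$. Step 0 therefore takes at most $C\Gamma\log\Gamma$ gradient steps from any feasible point.

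**Theorem 4.2.** *Under Assumption 3.1 there is $q'$ with the following property. Let $\eta\in(0,1]$, $\lambda\in[0,1]$ and $\Gamma^2h^n\le1$. Then, with probability at least $1-\eta$:*

a) *$y^k=\bar y_{\lambda_*}$ for $k\ge C\log\log(4/h)$. Moreover, for every $\varepsilon\in(0,1]$,*

$$\|S(y^k-\bar y_{\lambda_*})\|\le\varepsilon\qquad\text{for }k\ge C\log\log(4/\varepsilon).$$

*In particular, (2.1) is solved exactly if $\lambda\ge\Gamma h^n$.*

b) *If $\lambda<\Gamma h^n$, then $\|S(\bar y_{\lambda_*}-\bar y_\lambda)\|\le\Gamma^2h^n$. An exact solution of (2.1) is obtained from $\bar y_{\lambda_*}$ by solving one convex box constrained quadratic program in at most $\Gamma^4$ variables. Setting it up takes at most $C\Gamma^4$ applications of $S$, $S^*$ and the inverse of a single Newton operator.*

*Proof.* We take $q'$, and thus $\Gamma$, as large as needed. If $\lambda\ge1/\Gamma\ge h^{n/2}$, then all $\lambda_k$ equal $\lambda$, and Theorem 3.5 applies because $\Gamma^{-2}\le\delta$.

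Let $\lambda<1/\Gamma$. Put $t_k=t(\lambda_k)$, so that $\Gamma\le t_k\le h^{-n/2}$. Let $J$ be the first index with $\lambda_J=\lambda_*$.

*1. The event.* The numbers $t_0,\dots,t_{J-1}$ consist of two runs. In the first, $\lambda_k\ge h^{n/2}$ and consecutive terms satisfy $t_{k+1}=t_k^{1+\gamma}$. In the second they satisfy $t_{k+1}=t_k^{1-\gamma}$. Hence

$$J\le C\log\log(4/h),\qquad\sum_{k\le J}t_k^{-\gamma/q}\le C\Gamma^{-\gamma/q}.$$

For $k\le J$ we apply Theorem 3.2 at $\lambda_k$ with $\eta_k=2\sigma^{-1}t_k^{-\gamma/q}$, that is, with $\Lambda_k=t_k^\gamma$. Its hypothesis holds because $\lambda_k\ge t_kh^n$. For large $q'$ we have $\sum_k\eta_k\le\eta/2$. We work on the intersection of these events.

*2. The continuation phase.* We claim that, for $k\le J$,

$$\|S(y^k-\bar y_{\lambda_k})\|\le\lambda_k,\qquad\|y^k-\bar y_{\lambda_k}\|_\mu\le\lambda_kt_k^{1/2}. \tag{4.1}$$

For $k=0$ this follows from step 0. Suppose it holds for some $k<J$, and write $t=t_k$. Then $t^{1-\gamma}\le t_{k+1}\le t^{1+\gamma}$, $\Lambda_{k+1}\le t^{2\gamma}$ and $\lambda_k\le t^\gamma\lambda_{k+1}$. By (3.7) at $\lambda_k$,

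$$\|y^k-\bar y_{\lambda_{k+1}}\|_\mu\le2t^{1/2+\gamma}\lambda_{k+1}\le\lambda_{k+1}t_{k+1},\qquad e:=\|S(y^k-\bar y_{\lambda_{k+1}})\|\le2t^\gamma\lambda_k\le2t^{2\gamma}\lambda_{k+1}.$$

So $y^k$ lies in the ball of Theorem 3.2 at $\lambda_{k+1}$. Since $\lambda_k\le1/t$, we also have $e+1/t_{k+1}\le3t^{\gamma-1}\le t^{-1/2}$. Now (3.4) and (3.5) give

$$\|S(y^{k+1}-\bar y_{\lambda_{k+1}})\|\le2t^{4\gamma-a/2}\lambda_{k+1}\le\lambda_{k+1},\qquad\|y^{k+1}-\bar y_{\lambda_{k+1}}\|_\mu\le2t^{4\gamma}\lambda_{k+1}\le\lambda_{k+1}t_{k+1}^{1/2}.$$

This proves (4.1).

*3. The final phase.* Let $e_k=\|S(y^k-\bar y_{\lambda_*})\|$ and $x_k=\Lambda_J^2e_k/\lambda_*$. By (4.1) and (3.4),

$$x_{J+1}\le t_J^{3\gamma}(2/t_J)^a\le\tfrac12 .$$

As long as $e_k\le\lambda_*$, (3.5) keeps the next iterate in the ball. By induction, (3.4) gives $x_{k+1}\le x_k^{3/2}$ for all $k>J$. Once $x_k\le h^{2n}$, the next iterate is exact by (3.6). This proves the first claim in a), and also the second for $\varepsilon\le h^{n/4}$.

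Let $\varepsilon>h^{n/4}$. By (4.1), (3.7) and the preceding argument, $e_k\le\lambda_k(1+t_k^\gamma)\le\lambda_k^{1/2}$ for all $k$. While $\lambda_k>\varepsilon^2$ we have $\lambda_{k+1}=\max\{\lambda_*,\lambda_k^{1+\gamma}\}$. After $C\log\log(4/\varepsilon)$ steps, therefore, either $\lambda_k\le\varepsilon^2$ or the final phase has begun. The claim follows in both cases.

*4. Proof of* b). Here $\lambda_*=\Gamma h^n$ and $t_J=\Gamma$, so (3.7) gives the error bound. It implies

$$|\bar w_\lambda-\bar w_{\lambda_*}|\le\Gamma^2h^n\,\bar s .$$

Call a cell *undecided* if $\bar s\neq0$ and $\operatorname{dist}(\bar w_{\lambda_*},\{\lambda\alpha,\lambda\beta\})\le\Gamma^2h^n\bar s$ on it. By Lemma 3.4 b) at $\lambda_*$, with $M=\Gamma$, the expected number of undecided cells on our event is at most

$$\frac L{h^n}\int_{\{s\ne0\}}\frac{2(1+\Gamma)\Gamma^2h^n\,\bar s}{\sigma\|s\|}\,dx\le\frac{C\Gamma^3}\sigma .$$

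Up to a further event of probability at most $\eta/2$, there are thus at most $\Gamma^4$ undecided cells.

On cells with $s=0$ the value $P_{[\alpha,\beta]}(0)$ is optimal. On every other cell that is not undecided, $\bar w_{\lambda_*}$ determines whether $\bar w_\lambda$ lies below, strictly inside, or above $I_\lambda$. Accordingly we fix the control at $\alpha$, drop its bounds, or fix it at $\beta$.

For $\lambda>0$, the resulting problem is strictly convex and $\bar y_\lambda$ satisfies its optimality conditions. For $\lambda=0$ no bounds are dropped, so we obtain a restriction of (2.1) that contains a solution. In both cases its minimizers solve (2.1). The free variables are eliminated with $\lambda I+DS^*S$, where $D$ is the indicator of the free cells. Only the variables of the undecided cells remain. □

## 5. Application to constrained optimal control problems

Let $\Omega$ be a convex polygon or polyhedron, and let

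$$\mathcal B(u,v)=\int_\Omega\sum_{i,j}a_{ij}u_{x_i}v_{x_j}+a_0uv\,dx ,$$

where $(a_{ij})$ is symmetric, Lipschitz and uniformly positive definite, and $0\le a_0\in L^\infty(\Omega)$. Let $\mathcal T_h$ belong to a shape regular, quasi-uniform family of simplicial triangulations with maximal diameter $h$. Let $U_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions, and define $S$ by

$$\mathcal B(Sy,v)=(y,v)\qquad\forall v\in U_h .$$

For (1.1) this is the discretization used in [14]. We write $\Pi_h$ for cellwise averaging and $\mathcal I_h$ for nodal interpolation.

**Theorem 5.1.** *In this setting Assumption 3.1 holds with $L$ independent of $h$. Consequently, Theorems 3.2, 3.5 and 4.2 apply with constants that are independent of $h$, $\lambda$ and $u_d$.*

*Proof.* In this proof, constants depend on $\Omega$, the coefficients and the mesh regularity. Item 1 follows from quasi-uniformity.

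*Item 2.* For $v\in L^2(\Omega)$, let $p$ and $p_h$ be the exact and the Galerkin solution with right hand side $v$. By [10], $\|p\|_{H^2}\le C\|v\|$. The embedding $H^2\subset C^{0,1/2}$ and the standard maximum norm estimate [4] give

$$\|p\|_{C^{0,1/2}}\le C\|v\|,\qquad\|p-p_h\|_\infty\le Ch^{2-n/2}\|v\|. \tag{5.1}$$

For $v\in U_h$ we have $S^*v=\Pi_hp_h$. Since $p=0$ on $\partial\Omega$, it follows that

$$\|s(x)-s(x')\|\le C(|x-x'|+h)^{1/2},\qquad\|s(x)\|\le C(\operatorname{dist}(x,\partial\Omega)+h)^{1/2}. \tag{5.2}$$

For $\varepsilon\ge Ch^{1/2}$, (5.2) yields a cover of $s(\Omega)$ by $C\varepsilon^{-2n}$ balls. For smaller $\varepsilon$ we use that $s(\Omega)$ has at most $Ch^{-n}\le C\varepsilon^{-2n}$ elements.

*Item 3.* Let $\rho=\rho_k$. We first construct functions $\phi_j\in U_h$, supported in sets $Q_j$ of diameter at most $8\rho$ and of bounded overlap, such that

$$|\mathcal B(\phi_j,v)|\le C\rho^{n/2-2}\|v\|_{L^2(Q_j)}\qquad\forall v\in U_h. \tag{5.3}$$

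For $k=0$ we take the nodal basis, and (5.3) follows from the inverse inequality. Let $E_0$ be the union of the cells without an interior vertex. There $s=0$. On every other cell, some $\Pi_h\phi_j$ equals $1/(n+1)$.

For $k\ge1$, fix a smooth $\chi$ that equals $1$ on the ball $B_2(0)$ and vanishes outside $B_3(0)$. For the points $x_j\in\rho\mathbb Z^n\cap\Omega$ with $\operatorname{dist}(x_j,\partial\Omega)>4\rho$, set

$$\chi_j=\chi((\cdot-x_j)/\rho),\qquad\phi_j=\mathcal I_h\chi_j,\qquad Q_j=B_{4\rho}(x_j).$$

We integrate by parts in $\mathcal B(\chi_j,v)$, and we apply the interpolation and inverse estimates to $\mathcal B(\phi_j-\chi_j,v)$. Both terms are bounded by $C\|\chi_j\|_{H^2}\|v\|_{L^2(Q_j)}$, which gives (5.3).

Let $E_k=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\le5\rho\}$. Every $x\notin E_k$ is within distance $\rho$ of some $x_j$, and then $\Pi_h\phi_j(x)=1$. The sets $E_k$ are nested, and (5.2) gives $\mu(E_k)\le C\rho^{1/4}|E_k|\le C\rho^{5/4}$. So (3.3) holds.

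In both cases define $v_{kj}\in U_h$ by

$$(v_{kj},v)=c\rho^{2-n/2}\mathcal B(\phi_j,v)\qquad\forall v\in U_h .$$

Then $S^*v_{kj}=c\rho^{2-n/2}\Pi_h\phi_j$. For small $c$, (5.3) gives (3.1). Since $\rho^{2-n/2}\ge\rho$, (3.2) holds as well.

*Item 4.* Take $\bar s=0$ on $E_0$ and $\bar s=C(\operatorname{dist}(T,\partial\Omega)+h)^{1/2}$ on the other cells $T$. By (5.2), $\bar s\ge\|s\|$. By (3.22), $\|s(x)\|\ge c(\operatorname{dist}(x,\partial\Omega)+h)$ outside $E_0$. Hence $\bar s/\|s\|\le C\operatorname{dist}(x,\partial\Omega)^{-1/2}$, which is integrable. □

## 6. Limits of the result

We show that Theorem 3.5 needs both the noise and a lower bound on $\lambda$. Consider (1.1), discretized as in section 5, with $u_d=0$, $\alpha=-1$, $\beta=1$ and $h$ small.

Fix a ball $\Omega_0\Subset\Omega$ and $\chi\in C_c^\infty(\Omega_0)$ with $\int\chi\,dx=1$. As in (5.3), we have $|(y,\mathcal I_h\chi)|\le C\|Sy\|$. Therefore

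$$y\equiv1\ \text{ or }\ y\equiv-1\ \text{ on }\Omega_0\quad\Longrightarrow\quad\|Sy\|\ge c. \tag{6.1}$$

**Example 6.1 (no noise).** Let $\sigma=0$. Then $\bar y_\lambda=0$, and strict complementarity holds. By (5.1), $S^*S1$ converges uniformly to the positive function $(-\Delta)^{-2}1$ as $h\to0$. For a suitable constant $C_3$, the point $y^0\equiv-C_3\lambda$ therefore satisfies $w(y^0)>\lambda$ on $\Omega_0$.

It follows that $y^1=1$ on $\Omega_0$. So $e_1\ge c$, whereas $e_0\le C\lambda$. For small $\lambda$, every ball on which the Newton step reduces the state error thus has radius $O(\lambda)$.

**Example 6.2 (no lower bound on $\lambda$).** Let $\sigma>0$ be small and fixed, and let $\bar y_0,\bar w_0$ belong to $\lambda=0$. We exclude three events.

* If $\bar w_0$ has one strict sign on $\Omega_0$, then $\|S\bar y_0\|\ge c$ by (6.1). By Remark 2.1 this has probability at most $C\sigma\le1/4$.
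* Choose $0\ne\chi_1\in C_c^\infty(\Omega_0)$ with $\|\chi_1\|_{L^1}\le\sigma\|\Delta\chi_1\|/10$, and put $f=\Pi_h\Delta^2\chi_1$. If $\bar w_0\equiv0$ on $\Omega_0$, then $\sigma|(\xi,Sf)|\le\|S^*Sf\|_{L^1}$. As $h\to0$ we have $Sf\to-\Delta\chi_1$ and $S^*Sf\to\chi_1$ in $L^2$. For small $h$ this event thus has probability at most $1/5$.
* By (5.2) and the Gaussian tail bound, the probability that $\bar w_0$ jumps by more than $h^{1/3}$ between some adjacent cells tends to $0$ with $h$.

For small $h$, with probability at least $1/2$, some cell $T$ that meets $\Omega_0$ therefore satisfies $0<|\bar w_{0,T}|\le h^{1/3}$. Here the index $T$ denotes the value on $T$. By (3.22), $\|s_T\|\ge c$.

Fix such $h$, $z$ and $T$, and let $\lambda\to0$. Then $\bar w_\lambda\to\bar w_0$. Start from

$$y^0=\bar y_\lambda+\frac{\bar w_{\lambda,T}}{\|s_T\|^2}\,\frac{\mathbf 1_T}{|T|}.$$

For small $\lambda$ we have $\|y^0-\bar y_\lambda\|_{L^1}\le Ch^{1/3}$. Moreover, $e_0=|\bar w_{\lambda,T}|/\|s_T\|$ and $w(y^0)_T=0$.

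If $D$ takes only the values $0$ and $1$, then $y^1$ minimizes $J_\lambda$ among all controls that agree with $\varphi(w(y^0))$ on $\{D=0\}$. Hence $\lambda\|y^1\|^2$ stays bounded, and $w(y^1)_T=\lambda y^1_T\to0$. Since $e_1\ge|w(y^1)_T-\bar w_{\lambda,T}|/\|s_T\|$, we obtain

$$\liminf_{\lambda\to0}\,e_1/e_0\ge1 .$$

For $\eta<1/2$, Theorem 3.5 therefore does not extend to all $\lambda\in(0,1]$. We do not claim that $h^{n/2}$ is the optimal threshold.

## Appendix A

We use three classical inequalities; see [17, Chapters 3 and 11]. For a bounded set $A\subset U_h$, let $|v|_A=\sup_{f\in A}|(f,v)|$ and $\ell(A)=\mathbb E|\xi|_A$. Let $N(A,\varepsilon)$ be the covering number of $A$ in the norm $\|\cdot\|$. The following hold with absolute constants.

* (Dudley) If $A$ lies in the ball of radius $\delta$ about $0$, then $\ell(A)\le C\int_0^\delta(\log2N(A,\varepsilon))^{1/2}d\varepsilon$.
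* (Sudakov) $\log N(A,\varepsilon)\le C\ell(A)^2\varepsilon^{-2}$.
* (Dual Sudakov) The unit ball of $U_h$ can be covered by $\exp(C\ell(A)^2\varepsilon^{-2})$ balls of radius $\varepsilon$ in the seminorm $|\cdot|_A$.

Neither $|\cdot|_A$ nor $\ell(A)$ changes if $A$ is replaced by its absolutely convex hull $\operatorname{aco}A$. Centers can be moved into the covered set at the cost of doubling the radius. The first part of the next proof is a weak form of the entropy bound for convex hulls in [7].

**Lemma A.1.** *Under Assumption 3.1.2 there is $\kappa\in(\frac12,1)$, depending only on $L$, such that (3.9) holds.*

*Proof.* Let $\Sigma=\hat s(\Omega)$ and $K=\operatorname{aco}\Sigma$. Since $Sy=\int\hat s\,y\,d\mu$, we have $\Psi_r=rS^*K$. The inequality $\|\hat s(x)-\hat s(x')\|\le3\|s(x)-s(x')\|^{1/2}$ gives $N(\Sigma,\varepsilon)\le(C/\varepsilon)^{2L}$. In particular, $\ell(\Sigma)\le C$.

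Let $\delta\in(0,1]$, and let $\Sigma_\delta\subset\Sigma$ be a $\delta$-net with at most $(C/\delta)^{2L}$ points. Let $A$ consist of the differences between the points of $\Sigma$ and their nearest net points. Then $N(A,\varepsilon)\le(C/\varepsilon)^{4L}$, and Dudley's inequality gives $\ell(A)\le C\delta^{1/2}$.

We have $K\subset\operatorname{aco}\Sigma_\delta+\operatorname{aco}A$. A volume estimate for the first summand and Sudakov's inequality for the second yield

$$\log N(K,\varepsilon)\le C\delta^{-2L}\log(C/\varepsilon)+C\delta\varepsilon^{-2}.$$

With $\delta=\varepsilon^{1/(2L)}$ we obtain $\log N(K,\varepsilon)\le C\varepsilon^{-p}$, where $p=2-1/(2L)$.

Now cover $K$ by balls of radius $\delta'=\varepsilon^{2/(p+2)}$, and apply the dual Sudakov inequality to each ball. This gives an $\varepsilon$-cover of $K$ in $|\cdot|_\Sigma$. The logarithm of its cardinality is at most

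$$C\delta'^{-p}+C\delta'^2\varepsilon^{-2}\le C\varepsilon^{-\kappa},\qquad\kappa=\frac{2p}{p+2}\in(\tfrac12,1).$$

The bound for $\Psi_r$ follows from $\|S^*v\|_\infty\le L^{1/2}|v|_\Sigma$. The bound for $\mathcal G$ follows from $\|g_v-g_{v'}\|_\infty\le2|v-v'|_\Sigma$ and the dual Sudakov inequality. □

**Lemma A.2.** *Let $Z=\sum_j\xi_jf_j$ be a finite sum, where the $\xi_j$ are independent random variables and the $f_j\in Y_h$ are fixed functions with $\operatorname{diam}\operatorname{supp}f_j\le L\rho$. Let $F:\Omega\times\mathbb R\to[0,\bar F]$ be measurable, and put*

$$X=\int_\Omega F(x,Z(x))\,d\mu,\qquad b=L^{1/2}(4L\rho)^n\bar F .$$

*Then*

$$\mathbb E\exp(\omega X)\le\exp\big((\omega+b\omega^2)\,\mathbb EX\big)\qquad\text{for }|\omega|\le1/b. \tag{A.1}$$

*Moreover, with $d(X,X')=|\log(1+X)-\log(1+X')|$,*

$$\mathbb P\big(d(X,\mathbb EX)>2\theta\big)\le2\exp\big(-\theta^2/(2b)\big)\qquad\text{for }0<\theta\le\tfrac12 .$$

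*Proof.* Partition $\mathbb R^n$ into cubes $Q$ of side $2L\rho$, and divide them into $2^n$ classes according to the parities of their coordinates. Let $X_Q$ be the contribution of $Q$ to $X$, so that $0\le X_Q\le2^{-n}b$. No support meets two cubes of the same class. Within a class the $X_Q$ are therefore independent.

From $\exp(\zeta)\le1+\zeta+\zeta^2$ for $|\zeta|\le1$ we get

$$\mathbb E\exp(2^n\omega X_Q)\le\exp\big(2^n(\omega+b\omega^2)\,\mathbb EX_Q\big).$$

Multiplying within the classes and applying Hölder's inequality across them proves (A.1).

With $\omega=\pm\theta/(2b)$, Markov's inequality gives

$$\mathbb P\big(\pm(X-\mathbb EX)>\theta(1+\mathbb EX)\big)\le\exp\Big(\frac{\theta^2\,\mathbb EX}{4b}-\frac{\theta^2(1+\mathbb EX)}{2b}\Big)\le\exp\Big(-\frac{\theta^2}{2b}\Big).$$

Outside these two events, $(1+X)/(1+\mathbb EX)\in[1-\theta,1+\theta]$, and hence $d(X,\mathbb EX)\le2\theta$. □

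## References

[1] E. L. Allgower, K. Böhmer, F. A. Potra, and W. C. Rheinboldt, *A mesh-independence principle for operator equations and their discretizations*, SIAM J. Numer. Anal., 23 (1986), pp. 160–169.

[2] D. C. Brydges, G. Guadagni, and P. K. Mitter, *Finite range decomposition of Gaussian processes*, J. Stat. Phys., 115 (2004), pp. 415–449.

[3] R. Catellier and M. Gubinelli, *Averaging along irregular curves and regularisation of ODEs*, Stochastic Process. Appl., 126 (2016), pp. 2323–2366.

[4] P. G. Ciarlet, *The Finite Element Method for Elliptic Problems*, North-Holland, Amsterdam, 1978.

[5] A. M. Davie, *Uniqueness of solutions of stochastic differential equations*, Int. Math. Res. Not., (2007), rnm124.

[6] K. Deckelnick and M. Hinze, *A note on the approximation of elliptic control problems with bang-bang controls*, Comput. Optim. Appl., 51 (2012), pp. 931–939.

[7] R. M. Dudley, *Universal Donsker classes and metric entropy*, Ann. Probab., 15 (1987), pp. 1306–1326.

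[8] L. El Ghaoui, V. Viallon, and T. Rabbani, *Safe feature elimination in sparse supervised learning*, Pac. J. Optim., 8 (2012), pp. 667–698.

[9] D. Geman and J. Horowitz, *Occupation densities*, Ann. Probab., 8 (1980), pp. 1–67.

[10] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[11] M. Hintermüller, K. Ito, and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2003), pp. 865–888.

[12] M. Hintermüller and K. Kunisch, *Path-following methods for a class of constrained minimization problems in function space*, SIAM J. Optim., 17 (2006), pp. 159–187.

[13] M. Hintermüller, F. Tröltzsch, and I. Yousept, *Mesh-independence of semismooth Newton methods for Lavrentiev-regularized state constrained nonlinear optimal control problems*, Numer. Math., 108 (2008), pp. 571–603.

[14] M. Hintermüller and M. Ulbrich, *A mesh-independence result for semismooth Newton methods*, Math. Program., 101 (2004), pp. 151–184. Numbering as in Hamburger Beiträge zur Angewandten Mathematik, Reihe A, Preprint 172, 2003.

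[15] M. Hinze and M. Vierling, *Variational discretization and semi-smooth Newton methods; implementation, convergence and globalization in PDE constrained optimization with control constraints*, arXiv:0912.0488, 2009.

[16] K. Lê, *A stochastic sewing lemma and applications*, Electron. J. Probab., 25 (2020), paper no. 38.

[17] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[18] I. P. A. Papadopoulos and M. Hintermüller, *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622, 2026.

[19] D. A. Spielman and S.-H. Teng, *Smoothed analysis of termination of linear programming algorithms*, Math. Program., 97 (2003), pp. 375–404.

[20] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), pp. 385–463.

[21] M. Ulbrich, *Semismooth Newton methods for operator equations in function spaces*, SIAM J. Optim., 13 (2003), pp. 805–842.

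[22] M. Ulbrich, *Semismooth Newton Methods for Variational Inequalities and Constrained Optimization Problems in Function Spaces*, SIAM, Philadelphia, 2011.

[23] D. Wachsmuth, *A globalized inexact semismooth Newton method for strongly convex optimal control problems*, arXiv:2503.21612, 2025.

[24] D. Wachsmuth and G. Wachsmuth, *Continuous differentiability of the signum function and Newton's method for bang-bang control*, arXiv:2509.24829, 2025.

[25] G. Wachsmuth and D. Wachsmuth, *Convergence and regularization results for optimal control problems with sparsity functional*, ESAIM Control Optim. Calc. Var., 17 (2011), pp. 858–886.
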